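# THE ℓ¹-PENALTY SCHEME FOR POINT TRACKING IN THE OBSTACLE PROBLEM: SELECTION BETWEEN CAPACITY AND VOLUME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study point tracking in the obstacle problem for the Laplacian, with a continuous load and constant control bounds that may be infinite in dimensions two and three. Point evaluations are replaced by averages over balls of radius $r$, and complementarity is enforced by an ℓ¹-penalty with parameter $\gamma$. No bound on the slack variable is imposed.

In dimension $n\ge3$, suppose that the upper control bound exceeds the downward load at the tracking points with positive targets, and that $\gamma$ lies between suitable multiples of the inverse capacity and the inverse volume of the balls. We prove that, as $r\to0$, every sequence of first order points has a subsequence converging to a C-stationary point whose state leaves the obstacle at all of these tracking points. Strong stationarity does not imply this property. In the plane the same holds if $\gamma r^2\to0$ and the positive targets exceed an explicit threshold. The capacity scale is necessary, and examples with constant load show that the volume threshold and the unconstrained planar threshold are sharp. For a class of three-dimensional problems with $N$ separated tracking points and at least $2^N$ strongly stationary points, all first order points converge to a global solution.

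*Mathematics Subject Classification.* 49M30, 49K20, 49J40, 35R35, 90C33.

*Key words and phrases.* obstacle problem, point tracking, elastic mode, C-stationarity, capacity, spurious stationary points.

## 1. Introduction

This paper concerns the point tracking problem

$$
\begin{aligned}
&\text{Minimize } J(u)=\frac12\sum_{w\in I}(y(w)-y_w)^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\quad\text{over } u\in U_{ad}\\
&\text{subject to } -\Delta y=u+f+\xi,\quad y\in H^1_0(\Omega),\quad y\ge0,\quad \xi\ge0,\quad \langle\xi,y\rangle=0,
\end{aligned}\tag{1}
$$

where $I\subset\Omega\subset\mathbb R^n$ is finite. We approximate it by the problems

$$
\begin{aligned}
&\text{Minimize } \frac12\sum_{w\in I}\frac1{|B_r|}\int_{B_r(w)}(y-y_w)^2\,dx+\frac\nu2\|u\|_{L^2(\Omega)}^2+\gamma\langle\xi,y\rangle\\
&\text{over } (y,u,\xi)\in H^1_0(\Omega)\times U_{ad}\times H^{-1}(\Omega)\\
&\text{subject to } -\Delta y=u+f+\xi,\quad y\ge0,\quad\xi\ge0 .
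\end{aligned}\tag{2}
$$

These are non-convex, so we ask what their first order points converge to as $\gamma\to\infty$ and $r\to0$.

The penalty in (2) is the elastic mode of Anitescu, Tseng and Wright [1]. Hintermüller, Löbhard and Tber [7] carried it over to function space and proved convergence for $L^2$-tracking. For point tracking they changed the problem by an upper bound on $\xi$ and added a second penalty for $y\ge0$. Under assumed bounds on the multipliers, they derived a weak form of C-stationarity. The smoothing method of Brett, Elliott, Hintermüller and Löbhard [2] leads to limiting $\varepsilon$-almost C-stationarity. For objectives defined on $L^2(\Omega)$, stationarity systems and their approximation are treated in [9, 6, 12]. Adjoint equations with measure data also arise from state constraints [10].

Point tracking presents two difficulties. First, points have zero capacity. A slack variable concentrated near $w$ raises the state there at almost no cost. Moreover, if $0<y(w)\ne y_w$, the adjoint state has the singularity of a Green's function at $w$, so an $H^1_0$-bound as in [7, Prop. 3.11] is not available. Second, stationarity says little. If $f$ is a negative constant, then $u=0$ is strongly stationary whatever the targets are. An algorithm can therefore reach a strongly stationary point while ignoring the data.

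We show that the unmodified scheme (2) overcomes both difficulties when its parameters are coupled correctly. Put

$$
g(r)=\frac1{2\pi}\log\frac1r\quad(n=2),\qquad g(r)=\frac{r^2}{2(n-2)|B_r|}\quad(n\ge3),
$$

so that $1/g(r)$ is comparable to the capacity of $B_r$. The relevant quantities are

$$
\kappa=\lim\frac{\gamma}{g(r)},\qquad \mu=\lim\gamma|B_r|. \tag{3}
$$

For $n\ge3$, assume that the upper control bound exceeds $f^-(w)$ at the points with $y_w>0$. There are three regimes.

* If $\kappa=0$, global solutions of (2) converge to solutions of a different problem, in which undershooting a target is free (Proposition 2.7).
* If $\kappa$ is at least a finite constant $\kappa_*$, and $\mu$ is finite with $\mu f^-(w)<y_w$ for all positive targets, then every accumulation point of first order points is C-stationary for (1). It also satisfies $y(w)>0$ whenever $y_w>0$ (Theorem 3.2, the main result).
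* If $f$ is a negative constant and $\mu f^->\max y_w$, the spurious control $u=0$ gives a strict local solution of (2), although the penalized constraint holds exactly (Section 4.1).

In three dimensions the useful range is thus $r^{-1}\lesssim\gamma\lesssim r^{-3}$. In the plane, Theorem 3.2 requires $\mu=0$ and sufficiently large positive targets. Without control constraints the condition is $y_w>8\pi\nu f^-(w)$, and the constant $8\pi$ is sharp. For separated tracking points in three dimensions, with constant load and no control constraints, the selection is strong enough to force convergence to a global solution (Theorem 4.3).

The finiteness of $\kappa_*$ is a form of the exactness sought in [7, Sec. 2.3]: a finite *rescaled* parameter makes complementarity hold exactly near the tracking points with positive targets. The parameter $\gamma$ itself still tends to infinity, and for general data we do not claim strong stationarity along the free boundary.

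The proofs rest on one observation. Wherever the state is positive and the control overcomes the load, the slack variable absorbs at most half of the source in the adjoint equation. The remaining half drives the free boundary away from the tracking point, as we show by comparison on expanding balls. The tools are classical: Kato's inequality [3], estimates of Lewy–Stampacchia type [8], and the sweeping principle [11]. Critical capacity scalings go back to Cioranescu and Murat [5]. The inequality between adjoint state and state in (4c) below also appears in the second order conditions of Christof and Wachsmuth [4].

Section 2 derives pointwise estimates for first order points and passes to the limit. Section 3 proves the selection property and the main theorem. Section 4 contains the sharpness examples and the global convergence result.

**Notation.** We write $t^\pm=\max(\pm t,0)$ and $\bar\chi_w=\chi_{B_r(w)}/|B_r|$. The Green's operator and Green's function of $\Omega$ are denoted by $G$, and those of a ball $B_\rho$ by $G_\rho$. For small $r$,
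$$G\bar\chi_w\le g(r)+C,\qquad G\bar\chi_w(w)\ge g(r)-C.$$
Let $q=2$ if $n\le3$ and $q=n$ otherwise, so that $G:L^q(\Omega)\to C(\bar\Omega)$ is compact. Non-negative elements of $H^{-1}(\Omega)$ are identified with measures, and $H^1$-functions with their quasi-continuous representatives. We set $I_+=\{w\in I: y_w>0\}$.

## 2. The Penalty Scheme and Its Limits

### 2.1. Model Problem and First Order Points

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, $f\in C(\bar\Omega)$ and $\nu>0$. The admissible set is $U_{ad}=\{u\in L^2(\Omega):\underline u\le u\le\bar u\}$, with constants $-\infty\le\underline u\le0<\bar u\le\infty$ that are finite if $n\ge4$. The radius $r$ is so small that the balls $B_r(w)$, $w\in I$, are disjoint and contained in $\Omega$.

This assumption is in force throughout. Let $S(u)$ be the state in (1). It is the least non-negative supersolution of $-\Delta y=u+f$. Put $\Pi(t)=\min(\bar u,\max(\underline u,t/\nu))$.

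By [7, Props. 2.3 and 2.6], problem (2) has a solution, and every solution is a *first order point*. This means that there are $p\in H_0^1(\Omega)$ and $\vartheta\in H^{-1}(\Omega)$ with

$$-\Delta y=u+f+\xi,\qquad u=\Pi(p),\tag{4a}$$
$$-\Delta p=m+\vartheta-\gamma\xi,\qquad m:=\sum_{w\in I}(y_w-y)\bar\chi_w,\tag{4b}$$
$$\xi\ge0,\qquad \tau:=\gamma y-p\ge0,\qquad\langle\xi,\tau\rangle=0,\tag{4c}$$
$$\vartheta\ge0,\qquad y\ge0,\qquad\langle\vartheta,y\rangle=0.\tag{4d}$$

Thus $\xi$ is concentrated on $\{\tau=0\}$, and $\vartheta$ on $\{y=0\}$.

**Definition 2.2.** Let $u\in U_{ad}$ have state $y$ and slack $\xi$, and put $c_w=y_w-y(w)$. We call $u$ *C-stationary* for (1) if there are $p\in L^1(\Omega)\cap H^1_{loc}(\Omega\setminus I)$ and a Radon measure $\lambda$ such that

$$-\Delta p=\sum_{w\in I}c_w\delta_w+\lambda,\qquad u=\Pi(p),\tag{5a}$$
$$\lambda=0\ \text{ on }\{y>0\},\qquad p\,\xi=0\ \text{ a.e.},\tag{5b}$$
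$$-\Delta p^\pm\le\sum_{w\in I}c_w^\pm\delta_w,\qquad p^\pm\le\sum_{w\in I}c_w^\pm G(\cdot,w).\tag{5c}$$

The second inequality in (5c) contains the boundary condition. The first implies the usual sign condition [12], since for $0\le\phi\in C_c^\infty(\Omega\setminus I)$,
$$\langle\lambda,\phi p\rangle=\langle-\Delta p^+,\phi p^+\rangle+\langle-\Delta p^-,\phi p^-\rangle\le0 .$$
Strong stationarity adds sign conditions on the biactive set. They are void if that set, defined as in [7, (19)], has capacity zero.

We use Kato's inequality in the following form. If $v\in H^1_0(\Omega)$ and $\Delta v$ is a difference of non-negative elements of $H^{-1}(\Omega)$, then
$$\Delta v^+\ge\chi_{\{v>0\}}\Delta v.$$
This follows by testing with $\phi\min(v^+/\varepsilon,1)$, $\phi\ge0$. In particular, if $v\ge0$, then $\Delta v\ge0$ on $\{v=0\}$.

**Lemma 2.3.** *At every first order point, $\xi\in L^\infty(\Omega)$, the functions $y$ and $p^+$ are continuous, and*

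$$\xi\le f^-\ \text{ on }\{y=0\},\qquad 2\gamma\xi\le\big(m-\gamma(u+f)\big)^+\ \text{ on }\{y>0\},\tag{6}$$
$$0\le\xi\le f^-+\frac{m^+}{2\gamma},\tag{7}$$
$$-\Delta p^+\le m^+-\gamma\xi\chi_{\{p>0\}},\qquad-\Delta p^-\le m^-,\qquad p^\pm\le Gm^\pm.\tag{8}$$

*Moreover $0\le y\le C$, with $C$ independent of $\gamma$ and $r$.*

*Proof.* On the set carrying $\xi$ we have $p=\gamma y\ge0$, and hence $u\ge0$. Kato's inequality for $y$ gives $\xi\le-(u+f)$ on $\{y=0\}$. Kato's inequality for $\tau$ gives
$$0\le\Delta\tau=m+\vartheta-\gamma(u+f)-2\gamma\xi\quad\text{on }\{\tau=0\}.$$
Since $\vartheta$ vanishes on $\{y>0\}$, this proves (6) and (7).

As $m^+\le\sum y_w^+\bar\chi_w$, the slack is bounded and $y$ is continuous. On the open set $\{y>0\}$ the function $\Delta p$ is bounded, so $p$ is continuous there. The inequality $p^+\le\gamma y$ gives continuity of $p^+$ at the remaining points.

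The measure $\vartheta$ vanishes on $\{p>0\}\subset\{y>0\}$, and $\xi$ vanishes on $\{p<0\}$. Kato's inequality for $\pm p$ and the maximum principle give (8).

In particular $p^+\le\sum y_w^+G\bar\chi_w$, so $u^+$ is bounded in $L^q(\Omega)$ independently of $\gamma$ and $r$. On $\{y>\max y_w^+\}$ we have $m\le0$, and (6) yields $-\Delta y\le(u+f)^+$ there. Therefore $y\le\max y_w^++G(u^++f^+)\le C$. ∎

### 2.2. Limiting Stationarity Conditions

**Assumption 2.4.** We have $\gamma_k\to\infty$ and $r_k\to0$, and the limits $\kappa,\mu\in[0,\infty]$ in (3) exist. For each $k$, $(y_k,u_k,\xi_k)$ is a first order point of (2) with parameters $(\gamma_k,r_k)$ and multipliers $p_k,\vartheta_k$.

Since $g(r)|B_r|\to0$, the condition $\mu>0$ implies $\kappa=\infty$. We split the slack and the state by setting
$$\xi_k^0=\min(\xi_k,f^-),\qquad\xi_k^1=\xi_k-\xi_k^0,\qquad y_k^0=G(u_k+f+\xi_k^0).$$
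By (7),

$$0\le y_k-y_k^0=G\xi_k^1\le\frac1{2\gamma_k}\sum_{w\in I_+}y_w\,G\bar\chi_w.\tag{9}$$

The right-hand side tends to zero in $L^1(\Omega)$, and uniformly away from $I_+$.

**Lemma 2.5.** *Along a subsequence,*
$$p_k\to p\ \text{ in }L^1(\Omega),\qquad u_k\to u=\Pi(p)\ \text{ in }L^q(\Omega),\qquad y_k^0\to y=S(u)\ \text{ uniformly}.$$
*Furthermore $p\in H^1_{loc}(\Omega\setminus I)$, $\Delta p$ is a Radon measure vanishing on $\{y>0\}\setminus I$, and $p\,\xi=0$ for the slack $\xi$ of $u$.*

*Proof.* Lemma 2.3 gives $|p_k|\le C\sum G\bar\chi_w$. Hence $p_k$ is bounded in $L^s(\Omega)$ for every finite $s<n/(n-2)$, and uniformly away from $I$. By (8), the distributions $\Delta p_k^\pm+m_k^\pm$ are non-negative, so they are locally bounded as measures. It follows that $p_k$ is precompact in these $L^s$-spaces and that the limit has a Radon measure as its Laplacian. The convergence of $u_k$ follows, using the control bounds if $n\ge4$. Caccioppoli's inequality for the subharmonic functions $p_k^\pm$ gives the bound in $H^1_{loc}(\Omega\setminus I)$.

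We may assume that $\xi_k^0\rightharpoonup\xi$ weakly-$*$ in $L^\infty(\Omega)$. Then $y_k^0\to y=G(u+f+\xi)$ uniformly, and $y\ge0$ by (9). Also
$$\int\xi_k^0y_k^0\le\int\xi_k^0y_k=\gamma_k^{-1}\int\xi_k^0p_k\to0 .$$
Thus $y=S(u)$, with slack $\xi$.

By (8), $\gamma_k\xi_k\chi_{\{p_k>0\}}$ is locally bounded in $L^1$. Hence $|p_k|\xi_k=p_k^+\xi_k\to0$ in $L^1_{loc}(\Omega\setminus I)$, which gives $p\,\xi=0$.

On a compact subset of $\{y>0\}\setminus I$, eventually $y_k>0$ and $\gamma_ky_k>p_k$. There $\vartheta_k=\xi_k=m_k=0$, so $\Delta p=0$. ∎

From now on we work along this subsequence. It remains to determine what happens at the tracking points.

**Proposition 2.6.**

(i) *Suppose that $\kappa=\infty$, or that $(1+\kappa)y(w)>y_w$ for every $w\in I_+$. Then $y_k\to y$ uniformly and $(u,p)$ satisfies (5). For every $w\in I$ with $y(w)>0$, eventually $\xi_k=0$ in a fixed neighborhood of $w$.*

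(ii) *Conversely, suppose that $\kappa<\infty$ and that $(u,p)$ satisfies (5). Then $(1+\kappa)y(w)\ge y_w$ at every $w\in I$ with $y(w)>0$.*

*Proof.* (i) Let $y(w)>0$. Given a small $\varepsilon>0$, we eventually have $y_k\ge y_k^0\ge y(w)-\varepsilon$ on a fixed ball $B$ around $w$. By (8),
$$p_k\le(c_w+\varepsilon)^+g(r_k)+C\quad\text{on }B.$$
Either $c_w<0$, or $0\le c_w<\kappa y(w)$. In both cases $p_k<\gamma_ky_k$ on $B$ for small $\varepsilon$ and large $k$. Hence $\xi_k=\vartheta_k=0$ on $B$.

If $y(w)=0$, then either $w\notin I_+$ and $\xi_k^1=0$ near $w$, or $\kappa=\infty$. Together with (9), this gives $G\xi_k^1\to0$ uniformly. Consequently $y_k\to y$ uniformly and $m_k^\pm\rightharpoonup\sum c_w^\pm\delta_w$. Now (5a) and (5b) follow from Lemma 2.5 and the preceding paragraph, and (5c) follows from (8).

(ii) We may assume $0<y(w)<y_w$. On a small ball $B$ around $w$, eventually $\vartheta_k=0$. Choose $\varepsilon_k\to0$ such that $m_k\le(c_w+\varepsilon_k)\bar\chi_w$ on $B$, and put
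$$e_k=(c_w+\varepsilon_k)\bar\chi_w+\Delta p_k=(c_w+\varepsilon_k)\bar\chi_w-m_k+\gamma_k\xi_k\quad\text{on }B.$$
Then $0\le\gamma_k\xi_k\le e_k\le C\bar\chi_w+C\gamma_k$. Since $-\Delta p=c_w\delta_w$ in $B$, the mass of $e_k$ on a smaller concentric ball $B'$ tends to zero.

By rearrangement, a density bounded by $C\bar\chi_w$ whose mass tends to zero has potential $o(g(r_k))$. One bounded by $C\gamma_k$ whose mass tends to zero has potential $o(\gamma_k)$. As $\kappa<\infty$, we obtain $G(e_k\chi_{B'})(w)=o(g(r_k))$. Therefore
$$p_k(w)=(c_w+o(1))\,g(r_k),\qquad\gamma_ky_k(w)=\gamma_ky_k^0(w)+o(g(r_k)).$$
The inequality $p_k(w)\le\gamma_ky_k(w)$ gives $c_w\le\kappa y(w)$. ∎

If $U_{ad}=L^2(\Omega)$, then $p=\nu u$ is determined by $u$. Part (ii) then shows that no sequence of first order points can approach a C-stationary control for which $y(w)>0$ and $(1+\kappa)y(w)<y_w$ at some $w$. For $\kappa=0$ the limit problem is explicit.

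**Proposition 2.7.** *If $\kappa=0$ and the $(y_k,u_k,\xi_k)$ are global solutions of (2), then $u$ minimizes*
$$J^+(v)=\frac12\sum_{w\in I}\big((S(v)(w)-y_w)^+\big)^2+\frac\nu2\|v\|^2_{L^2(\Omega)}\quad\text{over }U_{ad}.$$

*Proof.* Since $y_k\ge y_k^0$, the lower limit of the optimal values is at least $J^+(u)$.

Let $v\in U_{ad}$ have state $\tilde y$ and slack $\tilde\xi\in L^q(\Omega)$. Let $\omega_k$ be the sum of the equilibrium measures of the balls $\bar B_{r_k}(w)$, with weights $(y_w-\tilde y(w))^+$. The triple $(\tilde y+G\omega_k,v,\tilde\xi+\omega_k)$ is feasible for (2). Its penalty term is
$$\gamma_k\int(\tilde y+G\tilde\xi+G\omega_k)\,d\omega_k\le C\gamma_k/g(r_k)\to0,$$
and its objective value tends to $J^+(v)$. ∎

## 3. Selection at the Tracking Points

### 3.1. Detachment from the Obstacle

For $n=2$ and $c>0$, define
$$T(c)=\frac1\pi\int_{B_1}\min\Big(\bar u,\frac c{4\pi\nu}\log\frac1{|x|}\Big)dx=\frac c{8\pi\nu}\Big(1-e^{-8\pi\nu\bar u/c}\Big).$$
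This function is continuous and increasing, and $T(c)<\bar u$. If $\bar u=\infty$, then $T(c)=c/(8\pi\nu)$.

**Proposition 3.1.** *Let $w\in I_+$, $0<c<y_w$ and $f^-(w)<F<\bar u$. Assume that*

* *$\mu F<c$, if $n\ge3$;*
* *$\mu=0$ and $F<T(c)$, if $n=2$.*

*There is $b>0$, depending only on $c$, $F$ and the data of (1), with the following property. If $y_k\le y_w-c$ on $B_{r_k}(w)$ for all large $k$, then $y(w)\ge b$.*

*Proof.* Take $w=0$ and write $\bar\chi=\bar\chi_w$. We omit the index $k$, which is always large, and denote the limit state by $y_\infty$.

*Step 1: basic inequalities.* Choose $d>0$ such that $\bar B_d\subset\Omega$ contains no other tracking point and $f\ge-F$ on $B_d$. On this ball, $m\ge c\bar\chi$. By (8), $p^-$ is subharmonic in $B_d$, and $p\ge-P$ there for a constant $P>0$ determined by the data and $d$. Hence
$$u+f\ge-F_1:=-F-P/\nu\quad\text{on }B_d .$$

From (4b), (6) and (7) we obtain, in $B_d$,

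$$-\Delta p\ge\tfrac c2\bar\chi-\gamma F,\tag{10}$$
$$-\Delta p\ge\tfrac12(c\bar\chi-\gamma F)\ \text{ in }B_r,\quad\text{if }\gamma|B_r|F\le c.\tag{11}$$

Where $p>\nu F$, we have $y>0$ and $u+f\ge0$, so (6) gives $\gamma\xi\le m/2$. Thus

$$-\Delta p\ge\tfrac c2\bar\chi\quad\text{on every open set on which }\xi=0\text{ or }p>\nu F\text{ holds a.e.}\tag{12}$$

For $n\ge3$ and $\rho\ge r/2$, the mass of $\bar\chi$ in $B_{\rho/2}$ is at least $4^{-n}$. Radial integration gives

$$G_\rho\bar\chi(x)\ge c_n\rho^{1-n}\min(\rho-|x|,\rho/2).\tag{13}$$

For $n=2$ and $\rho\ge r$,

$$G_\rho\bar\chi(x)\ge\frac1{2\pi}\log\frac\rho{\max(|x|,r)}.\tag{14}$$

*Step 2: an initial ball.* We claim that

$$p>\nu F\ \text{ on }B_{\rho_0},\qquad\rho_0\ge\max\big(r/2,\ \varepsilon\gamma^{-1/n}\big),\tag{15}$$

for some $\varepsilon>0$ independent of $k$.

Suppose $n\ge3$ and $\mu>0$. Then $r$ is comparable to $\gamma^{-1/n}$, and (11) gives
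$$p\ge\frac{c-\gamma|B_r|F}{4n|B_r|}(r^2-|x|^2)-P\quad\text{in }B_r.$$
This tends to infinity uniformly on $B_{r/2}$.

Suppose $n\ge3$ and $\mu=0$. Put $s=\varepsilon_0\gamma^{-1/n}$, so that $r/s\to0$. By (10) and (13),
$$p\ge\Big(\frac{c\,c_n}4-\frac{\varepsilon_0^nF}{2n}\Big)s^{2-n}-P\quad\text{on }B_{s/2}.$$
This tends to infinity if $\varepsilon_0$ is small.

Suppose $n=2$. Put $s=\gamma^{-1/2}$, so that again $r/s\to0$. By (10) and (14),
$$p\ge\frac c{4\pi}\log\frac s{\max(|x|,r)}-\frac F4-P\quad\text{on }B_s.$$
This exceeds $\nu F$ on $B_{\varepsilon s}$ for a small fixed $\varepsilon$. The claim is proved.

*Step 3: expansion for $n\ge3$.* Fix $F'\in(F,\bar u)$ and a small $\rho_*\le d/2$, to be specified. Let $\rho\le\rho_*$ be maximal with
$$B_\rho\subset\{\gamma y>\nu F\}.$$
Since $\gamma y\ge p$, we have $\rho\ge\rho_0$.

Where $\xi>0$ in $B_\rho$, we have $p=\gamma y>\nu F$. So (12) applies, and $p\ge\frac c2G_\rho\bar\chi-P$. By (13), if $\rho_*$ is small,
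$$p\ge\nu F'\ \text{ on }B_{(1-\theta)\rho},\qquad\theta=C\rho^{n-2},$$
where $C$ does not depend on $k$.

Hence $-\Delta y\ge h$ in $B_\rho$, where $h=F'-F$ on $B_{(1-\theta)\rho}$ and $h=-F_1$ on the remaining shell. Choose $\rho_*$ so small that the mean of $h$ over every $B_t$, $t\le\rho$, is at least $(F'-F)/2$. Radial integration and comparison give

$$y\ge\beta(\rho^2-|x|^2)\ \text{ in }B_\rho,\qquad\beta=\frac{F'-F}{4n}.\tag{16}$$

Suppose that $\rho<\rho_*$. Then $\gamma y(x_1)=\nu F$ at some $x_1\in\partial B_\rho$. We have $y\ge0$ and $\Delta y\le F_1$ in $B_d$. For $t\le\rho$, the ball $B_t(x_1)$ contains a ball of radius $t/4$ inside $B_{\rho-t/4}$. The mean value inequality and (16) therefore give
$$y(x_1)\ge4^{-n-1}\beta\rho t-F_1t^2.$$
Taking $t$ to be a small multiple of $\rho$, we find $y(x_1)\ge c'\rho^2$, with $c'>0$ independent of $k$. Thus $\gamma\rho^2\le\nu F/c'$. This contradicts (15), because $\gamma^{1-2/n}\to\infty$.

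So $\rho=\rho_*$. Passing to the limit in (16) on the punctured ball and using continuity, we obtain $y_\infty(0)\ge\beta\rho_*^2$.

*Step 4: expansion for $n=2$.* Here the initial radius is only of order $\gamma^{-1/2}$, so the last contradiction is not available. We replace $y$ by the continuous function
$$\zeta=y-p^+/\gamma\ge0.$$
The slack vanishes on $\{\zeta>0\}$. By (8),

$$-\Delta\zeta\ge u+f\ge-F_1\quad\text{in }B_d\setminus\bar B_r.\tag{17}$$

Fix $\eta=(T(c)-F)/2$ and a small $\rho_*\le d/2$. Let $\rho\le\rho_*$ be maximal with
$$B_\rho\subset\{\zeta>0\}\cup\{p^+>\nu F\}.$$
By (15), $a:=r/\rho\to0$. By (12) and (14),

$$p\ge\frac c{4\pi}\log\frac\rho{\max(|x|,r)}-\sup_{B_{2\rho}}p^-\quad\text{in }B_\rho.\tag{18}$$

First use $p^-\le P$ in (18). This shows that $p^-=0$ on $B_{\varepsilon_1\rho}$, where $\varepsilon_1=e^{-4\pi P/c}$. Since $p^-$ is subharmonic in $B_d$, comparison with a logarithm gives
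$$\sup_{B_{2\rho}}p^-\le P\,\frac{\log(2/\varepsilon_1)}{\log(d/(\varepsilon_1\rho))}\le\nu\eta$$
if $\rho_*$ is small. Inserting this into (18), we obtain on $B_\rho\setminus\bar B_r$
$$u+f\ge h(|x|/\rho),\qquad h(t)=\min\Big(\bar u,\frac c{4\pi\nu}\log\frac1t\Big)-F-\eta.$$

The function $h$ is non-increasing and has mean $\eta$ over the unit disc. The radial function $v_0=G_1h$ is therefore bounded and satisfies $-v_0'(t)\ge\eta t/2$. The solution on the annulus $a<t<1$ with zero boundary values is
$$v_a(t)=v_0(t)-v_0(a)\frac{\log t}{\log a},$$
and $-v_a'(1)\ge\eta/4$ for small $a$. By (17),

$$y\ge\zeta\ge\rho^2v_a(|x|/\rho)\quad\text{in }B_\rho\setminus\bar B_r.\tag{19}$$

If $\rho<\rho_*$, then $\zeta(x_1)=0$ at some $x_1\in\partial B_\rho$. By (19) and $\zeta\ge0$, the mean of $\zeta$ over $B_t(x_1)$ is at least a positive multiple of $t$ for small $t$. By (17) it is at most $F_1t^2$. This is a contradiction.

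So $\rho=\rho_*$. Passing to the limit in (19) gives $y_\infty(0)\ge\rho_*^2v_0(0)\ge\eta\rho_*^2/4$.

In Steps 3 and 4, the radius $\rho_*$ depends only on $c$, $F$ and the data. ∎

### 3.2. Convergence and Finite Rescaled Penalty

**Theorem 3.2.** *Let Assumptions 2.1 and 2.4 hold. Suppose that for every $w\in I_+$,*

$$
\begin{aligned}
&\mu<\infty,\quad\mu f^-(w)<y_w,\quad f^-(w)<\bar u&&\text{if }n\ge3,\\
&\mu=0,\quad f^-(w)<T(y_w)&&\text{if }n=2.
\end{aligned}\tag{20}
$$

*There is $\kappa_*<\infty$, depending only on the data of (1), such that the following holds whenever $\kappa\in[\kappa_*,\infty]$. Every sequence of first order points has a subsequence with $u_k\to u$ in $L^2(\Omega)$ and $y_k\to y=S(u)$ uniformly, and:*

(i) *$u$ is C-stationary for (1).*

(ii) *For every $w\in I_+$ we have $y(w)>0$, and eventually $\xi_k=0$ in a fixed neighborhood of $w$.*

(iii) *If the $(y_k,u_k,\xi_k)$ are global solutions of (2), then $u$ is a global solution of (1).*

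*Proof.* Take the subsequence of Lemma 2.5. If $I_+=\emptyset$, Proposition 2.6(i) applies for every $\kappa$. Otherwise, for $w\in I_+$ use (20) to choose $c$ and $F$ as in Proposition 3.1, and put
$$b_w=\min\big(b,(y_w-c)/2\big).$$
If $\mu=0$, these choices can be made in terms of the data alone. With those choices, set $\kappa_*=\max_{w\in I_+}y_w/b_w$. If $\mu>0$, the choices may depend on $\mu$, but then $\kappa=\infty$. In either case, $y_w/\kappa\le b_w$.

Suppose that $y(w)<b_w$. By (9),
$$\limsup_{k\to\infty}\ \max_{\bar B_{r_k}(w)}y_k\le y(w)+\frac{y_w}{2\kappa}<\frac32b_w<y_w-c.$$
Proposition 3.1 then gives $y(w)\ge b\ge b_w$, a contradiction.

Hence $y(w)\ge b_w>0$ and $(1+\kappa)y(w)>y_w$ for all $w\in I_+$. Proposition 2.6(i) yields the uniform convergence, (i) and (ii).

For (iii), every $v\in U_{ad}$, together with its state and slack, is feasible for (2) with vanishing penalty. The corresponding objective values tend to $J(v)$. By the convergence just proved, the lower limit of the optimal values of (2) is at least $J(u)$. Thus $J(u)\le J(v)$. ∎

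The choices $\gamma=r^{1-n}$, $n\ge2$, give $\kappa=\infty$ and $\mu=0$. They can therefore be used without knowing $\kappa_*$.

## 4. Examples and Global Convergence

Throughout this section, $f\equiv-F$ with a constant $F>0$. Then $u=0$ has state $y=0$ and slack $\xi=F$. It satisfies (5) with $p=0$ and $\lambda=-\sum y_w\delta_w$, and its biactive set is empty. It is thus strongly stationary for all targets.

### 4.1. Penalty Parameters above the Volume Threshold

**Proposition 4.1.** *If $\gamma|B_r|F>\max_wy_w$, then $(y,u,\xi)=(0,0,F)$ is a strict local solution of (2). If $n\ge3$, $\bar u>F$ and $I_+\neq\emptyset$, then $u=0$ is not a local solution of (1) in $L^2(\Omega)$.*

*Proof.* Every feasible triple satisfies $\langle\xi,y\rangle=\|\nabla y\|^2_{L^2}-(u,y)_{L^2}+F\|y\|_{L^1}$. Its objective value therefore exceeds that of $(0,0,F)$ by at least
$$\varepsilon\|y\|_{L^1}+\gamma\|\nabla y\|_{L^2}^2-\frac{\gamma^2}\nu\|y\|_{L^2}^2+\frac\nu4\|u\|_{L^2}^2$$
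for some $\varepsilon>0$. By Ehrling's inequality $\|y\|_{L^2}^2\le\delta\|\nabla y\|^2_{L^2}+C_\delta\|y\|_{L^1}^2$, this is positive when $(y,u)\ne0$ and $\|y\|_{L^1}$ is small.

For the second claim, take $w\in I_+$, $F<F'<\bar u$ and $u_s=F'\chi_{B_s(w)}$. For small $s$, the state is radial and supported in a ball of radius $s(F'/F)^{1/n}$. Its value at $w$ is a fixed positive multiple of $s^2$. The tracking term decreases by a quantity of order $s^2$, whereas the control cost is $O(s^n)$. ∎

For one tracking point and $n\ge3$, the condition $\mu F<y_w$ in (20) is thus sharp, apart from the case of equality.

### 4.2. The Planar Threshold

**Proposition 4.2.** *Let $n=2$, $U_{ad}=L^2(\Omega)$, $I=\{w\}$ and $0<y_w<8\pi\nu F$. If $\mu=0$ and $\kappa\ge1$, there are first order points of (2) with $u_k\to0$ in $L^2(\Omega)$.*

*Proof.* Let $w=0$. Fix $A$ with $y_w/(4\pi\nu)<A<2F$, and define $\theta\in(0,1)$ by $\log(1/\theta)=F/A-1/2$. Choose $L$ with $A(1-\theta)^2L^2\ge64\nu F$, and put $\rho=L\gamma^{-1/2}$. Then $r/\rho\to0$.

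Take a first order point of (2) on the domain $B_\rho$ in place of $\Omega$. We show that $y$ and $p$ vanish near $\partial B_\rho$.

By (8), $u^+\le C\log(\rho/|x|)$. By (7),
$$y\le C\rho^2+\frac{y_w}{2\gamma}G_\rho\bar\chi_w<y_w$$
for large $k$. Hence $m\ge0$ and $p\ge0$. Kato's inequality for $p$ gives $\vartheta\le\gamma\xi\le\gamma F$ on $\{y=0\}$. Consequently

$$-\Delta(\gamma y+p)=m+\vartheta+\gamma(u-F)\le m+\gamma u.\tag{21}$$

Since $2p\le\gamma y+p$, this implies $2p\le y_wG_\rho\bar\chi_w+CL^2$. The function $p$ is subharmonic outside $\bar B_r$ and vanishes on $\partial B_\rho$. As $\log(\rho/r)\to\infty$, comparison with a logarithm yields
$$u\le A\log(\rho/|x|)\quad\text{in }B_\rho$$
for large $k$.

Put $h=A\log(\rho/|x|)-F$. On $\{\tau>0\}$ we have $\xi=\vartheta=0$, and so $-\Delta(\tau/\gamma)\le h$. The radially decreasing function $h$ has integral zero over $B_{\theta\rho}$, and $h\le-A/2$ outside that ball. Therefore $G_{\theta\rho}h$, extended by zero, is a non-negative supersolution. It follows that $\tau=0$ for $|x|\ge\theta\rho$.

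In this annulus, $p=\gamma y\le\nu F$. Where $p>0$, the identity in (21) gives $\Delta p=\gamma(F-u)/2\ge\gamma A/4$. Let $|x_1|>(1+\theta)\rho/2$, and compare $p$ with $\gamma A|x-x_1|^2/16$ on
$$\{p>0\}\cap B_\rho\cap B_{(1-\theta)\rho/2}(x_1).$$
The choice of $L$ gives $p(x_1)=0$.

Thus $y=p=0$, $\xi=F$ and $\vartheta=\gamma F$ near $\partial B_\rho$. Extending by these values gives a first order point on $\Omega$, with $\|u\|_{L^2}\le C\rho\to0$. ∎

The limit $u=0$ is spurious when $y_w$ is close to $8\pi\nu F$. Indeed, the control $2F(\log(s/|x-w|))^+$ has state $Fs^2/4$ at $w$ and cost $\pi\nu F^2s^2$. For small $s$ it improves on $u=0$ whenever $y_w>4\pi\nu F$.

### 4.3. Separated Tracking Points in Three Dimensions

Let $n=3$, $U_{ad}=L^2(\Omega)$, and $y_w>0$ for all $w\in I$. Put
$$a=\frac1{4\pi\nu F}\sum_{w\in I}y_w,$$
and assume that

$$\text{the balls }\bar B_{2a}(w),\ w\in I,\text{ are pairwise disjoint and contained in }\Omega.\tag{22}$$

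Define $R_w\in(0,a/2]$ by $\frac F2R_w^2+8\pi\nu FR_w=y_w$. For $E\subset I$, set
$$u_E=2F\sum_{w\in E}\Big(\frac{R_w}{|x-w|}-1\Big)^+.$$

**Theorem 4.3.** *In this setting:*

(i) *All $2^{|I|}$ controls $u_E$ are strongly stationary. The control $u_I$ is a global solution of (1), and none of the others is a local solution.*

(ii) *If $\kappa\ge\kappa_*$ and $\mu F<\min_wy_w$, then $u_k\to u_I$ in $L^2(\Omega)$ for every choice of first order points of (2).*

*Proof.* With $t=|x-w|$, we use the identity

$$-\Delta\tfrac12(s-t)^2=2s/t-3.\tag{23}$$

It shows that $S(u_E)=\frac F2\sum_{w\in E}((R_w-|x-w|)^+)^2$. For $w\in E$ the residual is $c_w=8\pi\nu FR_w$, which is the point mass of $-\nu\Delta u_E$ at $w$. Thus (5) holds with $p=\nu u_E$. The measure $\lambda$ consists of negative surface measures on the spheres $\partial B_{R_w}(w)$, $w\in E$, and the atoms $-y_w\delta_w$, $w\notin E$. The slack equals $F$ on the contact set, which has positive density at each of its points. So the biactive set is empty and $u_E$ is strongly stationary.

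If $w\notin E$, adding $2F(s/|x-w|-1)^+$ to $u_E$ changes $J$ by $-y_wFs^2/2+O(s^3)$. Hence $u_E$ is not a local solution for $E\neq I$.

We now show that $u_I$ is the only C-stationary control with $y(w)>0$ for all $w\in I$. Let $u=p/\nu$ be such a control.

*Localization.* By (5c), $u\le Fa/\operatorname{dist}(x,I)$. By (22) and (23), the function $\frac F4\sum_w((2a-|x-w|)^+)^2$ is a non-negative supersolution. Thus $y=0$ outside the balls in (22). There $\xi=F-u\ge F/2$, so $p=0$ by (5b).

Fix $w\in I$. Let $\rho\in(0,2a]$ be minimal such that $y=p=0$ on $B_{2a}(w)\setminus B_\rho(w)$. By (5c),
$$p^\pm\le\frac{c_w^\pm}{4\pi}\Big(\frac1t-\frac1\rho\Big)\quad\text{in }B_\rho(w).$$
If $c_w\le0$, then $u\le0$ in this ball, which forces $y(w)=0$. Hence $c_w>0$ and $p\ge0$ there. Put $R=c_w/(8\pi\nu F)$, and for $\sigma>0$ define
$$\alpha(\sigma)=\frac13\Big(1+\frac{2R}\sigma\Big),\qquad s(\sigma)=\frac R{\alpha(\sigma)}.$$
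By (23),

$$2FR\Big(\frac1t-\frac1\sigma\Big)-F=-\Delta\Big[\frac{\alpha(\sigma)F}2\,(s(\sigma)-t)^2\Big].\tag{24}$$

Moreover, $s(\sigma)-\sigma$ has the sign of $R-\sigma$.

*Outer radius.* Suppose that $\rho>R$, so that $s(\rho)<\rho$. In $B_\rho(w)$, the function $u-F$ is at most the left-hand side of (24) with $\sigma=\rho$, which is at most $-\alpha(\rho)F$ for $t\ge s(\rho)$. Comparison with $\frac{\alpha(\rho)F}2((s(\rho)-t)^+)^2$ gives $y=0$ and $\xi>0$ for $s(\rho)<t<\rho$. Hence $p=0$ there, contradicting the minimality of $\rho$. So $\rho\le R$.

*Inner radius.* Let $\rho'=\operatorname{dist}(w,\{y=0\})\in(0,\rho]$. In $B_{\rho'}(w)$ we have $-\Delta p=c_w\delta_w$ and $p\ge0$. Thus $u\ge2FR(1/t-1/\rho')$ there, and (24) gives
$$y\ge\frac{\alpha(\rho')F}2\Big[(s(\rho')-t)^2-(s(\rho')-\rho')^2\Big]\quad\text{in }B_{\rho'}(w).$$
If $\rho'<R$, the right-hand side has non-zero slope at $t=\rho'$. But $y$ is $C^1$ away from $I$, and its gradient vanishes at a contact point on this sphere. This is a contradiction.

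Therefore $\rho'=\rho=R$, and the upper and lower bounds on $u$ coincide. It follows that $y(w)=FR^2/2$. The relation $c_w=y_w-y(w)$ then gives $R=R_w$, and so $u=u_I$.

By Theorem 3.2, every subsequence in (ii) has a further subsequence converging to $u_I$, which proves (ii). Applying this to global solutions of (2) with $\gamma=r^{-2}$, and using Theorem 3.2(iii), shows that $u_I$ is a global solution. ∎

Both ends of the parameter range are visible in this class. If $\kappa<\max_w16\pi\nu/R_w$, Proposition 2.6(ii) shows that no sequence of first order points converges to $u_I$. If $\mu F>\max_wy_w$, Proposition 4.1 shows that strict local solutions of (2) can remain at $u_\emptyset=0$.
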